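\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathcal{K}}

\title{Spiking without positive feedback in\\ conductance-based models of neuronal excitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider conductance-based models in which each current is controlled by a power of one gate, and no gate, fast or slow, provides positive feedback. Such a membrane has a unique resting state, which is stable, and its admittance is passive at every voltage. We prove that it can nevertheless spike. A smooth periodic waveform with one peak and one trough per period, both nondegenerate, is the exact voltage of a stable limit cycle of such a model if and only if its rising and falling phases satisfy an explicit asymmetry condition. The condition holds whenever the two phases have different durations. The number of currents, their kinetics and their exponents depend on the waveform. For any fixed exponent $p\ge2$, two suitably chosen potassium-type currents with Boltzmann activation already produce a stable oscillation, of small amplitude. In contrast, all solutions converge to rest if the model is planar, if all exponents equal one, or if the capacitance is small enough.
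\end{abstract}

\section{Introduction}

Excitability is commonly explained by the signs of the feedback loops between the membrane potential and the gating variables. Franci, Drion and Sepulchre \cite{FDS12} call a gate competitive when its loop is negative and cooperative when it is positive. In a planar model, they associate the three types of excitability of Hodgkin \cite{H48} with a competitive recovery variable, and two further types, both bistable, with a cooperative one. The same distinction has since been applied to models of higher dimension \cite{FDSS13,FDS18,CS20}. All five types, however, share a cubic nonlinearity that stands for the fast activation of sodium channels, and this gate is itself cooperative. The classification therefore leaves a prior question open. Does a membrane need any cooperative gate in order to fire?

The accepted answer is yes. Minimal spiking models combine an amplifying gate with a resonant one \cite[Chapter 5]{Izh07}, and the mixed-feedback principle attributes excitability to fast positive and slow negative feedback \cite{SDF18,BFFF26}. In arbitrary dimension the supporting argument is local: without positive feedback the linearized membrane is passive, so that every equilibrium is stable \cite{SDF18,FS26}. The closest nonlinear observation is that the Hodgkin--Huxley potassium current is not incrementally passive \cite{SCF22,ChS21}. This rules out one route to global stability, but it produces no oscillation. General vector fields with an everywhere stable Jacobian need not be globally stable \cite{BL96,CEGHM97}, but those examples do not have the structure of a membrane.

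We settle the question for membranes whose currents are each controlled by a power of one gate. The main result, Theorem \ref{thm:main}, determines exactly which smooth periodic waveforms with a single nondegenerate peak and trough can be generated by competitive gates alone. Every such waveform whose rise and fall have different durations can be generated, exactly and as a stable limit cycle, however steep its upstroke. A sinusoid cannot. The construction chooses the gating kinetics freely, and gives no bound on the number of currents or on their exponents.

Two further results locate the source of the phenomenon. For every exponent $p\geq2$, including the exponent $4$ of Hodgkin and Huxley \cite{HH52}, there is a three-dimensional example with exponential rate functions and a stable cycle of small amplitude (Theorem \ref{thm:two}). On the other hand, rest is globally attracting in dimension two, in any dimension if all exponents equal one, and for small capacitance when the currents are fixed (Theorem \ref{thm:rest}). Within this class, positive feedback is thus necessary for sustained firing after any one of three customary simplifications, but not in general.

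Section \ref{sec:model} introduces the model. Section \ref{sec:criterion} states the waveform criterion and proves that it is necessary. Sufficiency is proved in two steps: Section \ref{sec:synthesis} obtains the periodic orbit by convex duality, and Section \ref{sec:stab} makes it stable. The three-dimensional example is constructed in Section \ref{sec:two}, and the convergence results are proved in Section \ref{sec:rest}. Section \ref{sec:discussion} discusses consequences and limitations.

\section{A fully competitive membrane and its physiological meaning}
\label{sec:model}

Fix two reversal potentials $E_-<E_+$ and consider
\begin{subequations}\label{eq:model}
\begin{align}
C\dot V&=-g_L(V-E_L)-\sum_{j=1}^N g_j\,n_j^{p_j}(V-E_j),\label{eq:V}\\
\dot n_j&=\alpha_j(V)(1-n_j)-\beta_j(V)\,n_j .\label{eq:gate}
\end{align}
\end{subequations}
Here $C,g_L,g_j>0$, the exponents $p_j\ge1$ are integers, $E_L\in(E_-,E_+)$, and the rates $\alpha_j,\beta_j$ are positive $C^\infty$ functions on $[E_-,E_+]$. We write $\lambda_j=\alpha_j+\beta_j$ for the inverse time constant and $a_j=\alpha_j/\lambda_j$ for the steady-state curve.

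\subsection*{Competition at every timescale}

We call the membrane \emph{fully competitive} if each of its currents, and the associated gate, is of one of two kinds:
\begin{itemize}
\item[] {\bf Outward.} $E_j=E_-$ and $\alpha_j'>0>\beta_j'$, as for a delayed rectifier potassium current.
\item[] {\bf Inward.} $E_j=E_+$ and $\alpha_j'<0<\beta_j'$, as for a cation current activated by hyperpolarization.
\end{itemize}
The state space is the box $[E_-,E_+]\times[0,1]^N$, on whose boundary the vector field points inward. Set
\begin{equation}\label{eq:coef}
G=g_L+\sum_j g_jn_j^{p_j},\qquad b_j=g_jp_jn_j^{p_j-1}(V-E_j),\qquad c_j=\alpha_j'(1-n_j)-\beta_j'n_j .
\end{equation}
At every interior point of the box,
\[
\frac{\partial\dot V}{\partial n_j}\,\frac{\partial \dot n_j}{\partial V}=-\frac{b_jc_j}{C}<0,
\qquad \frac{\partial \dot V}{\partial V}=-\frac GC<0 .
\]
The first inequality is the competition condition of \cite{FDS12}. The second one excludes the negative slope conductance present in all five types of that paper.

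\subsection*{Local analysis sees a passive membrane}

\begin{lemma}\label{lem:local}
The Jacobian of a fully competitive membrane is Hurwitz at every interior point of the box. There is exactly one equilibrium, and it is exponentially stable.
\end{lemma}

\begin{proof}
Let $J$ be the Jacobian and let $D=\operatorname{diag}(C,b_1/c_1,\dots,b_N/c_N)$, which is positive definite. The matrix $DJ+J^{\top}D$ is diagonal with negative entries, so $J$ is Hurwitz. The steady-state current $g_L(V-E_L)+\sum_j g_ja_j(V)^{p_j}(V-E_j)$ is strictly increasing, negative at $E_-$, and positive at $E_+$.
\end{proof}

The admittance at any holding potential in $(E_-,E_+)$ is $Cs+G+\sum_j b_jc_j/(s+\lambda_j)$, and its real part is positive on the imaginary axis. These local facts are standard, see for instance \cite{FS26}.

\section{A time asymmetry decides which spikes need no cooperativity}
\label{sec:criterion}

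Let $\TT=\RR/T\mathbb Z$. A \emph{waveform} is a $C^\infty$ function $V_*:\TT\to(E_-,E_+)$ with exactly two critical points, a peak $t_+$ and a trough $t_-$, at which $\ddot V_*\ne0$. Its \emph{rising phase} is $R=\{\dot V_*>0\}$ and its \emph{falling phase} is $F=\{\dot V_*<0\}$. We write $|\cdot|$ for duration, and $\langle f\rangle_R$, $\langle f\rangle_F$, $\langle f\rangle_\TT$ for the time averages of $f(V_*)$ over these sets. A limit cycle is called \emph{stable} if all its nontrivial Floquet multipliers lie strictly inside the unit circle.

\begin{theorem}\label{thm:main}
Fix $C>0$ and $E_-<E_L<E_+$. For a waveform $V_*$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V_*$ is the voltage of a stable limit cycle of some fully competitive membrane.
\item[(ii)] $V_*$ is the voltage of a periodic solution of some fully competitive membrane.
\item[(iii)] There is a level $W$ such that
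\begin{equation}\label{eq:asym}
\frac{|R\cap\{V_*>W\}|}{|R|}<\frac{|F\cap\{V_*>W\}|}{|F|}.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (iii) holds whenever $|R|\neq|F|$. Indeed, as $W$ approaches the peak value, the times spent above $W$ in the two phases are asymptotically equal. This gives \eqref{eq:asym} if $|R|>|F|$. If $|R|<|F|$, the same argument applies to the times spent below a level close to the trough. On the other hand, (iii) fails for every waveform that is symmetric under time reversal.

Given a gate, equation \eqref{eq:gate} with $V=V_*$ has a unique periodic solution, which takes values in $(0,1)$. We call it the \emph{response} of the gate. If $n$ is the response of an outward gate, then $1-n$ is the response of an inward gate, and conversely. We also use the \emph{reflection} $V\mapsto-V$. It preserves the class of fully competitive membranes and changes the sign of all currents. It exchanges outward and inward, $R$ and $F$, and $t_+$ and $t_-$.

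\subsection*{The asymmetry is necessary}

Clearly (i) implies (ii). To show that (ii) implies (iii), suppose that (iii) fails. Then $\langle f\rangle_R\ge\langle f\rangle_F$ for every increasing function $f$. Let $n$ be the response of an outward gate. Variation of constants over each phase gives
\[
n(t_+)=q_R\,n(t_-)+(1-q_R)\,m_R,\qquad n(t_-)=q_F\,n(t_+)+(1-q_F)\,m_F,
\]
with $q_R,q_F\in(0,1)$. Here $m_R$ and $m_F$ are the averages of $a(V_*(t))$ over the respective phase with the weight
\[
\lambda(V_*(t))\exp\Big(-\int_t^{t_{\rm end}}\lambda(V_*)\,ds\Big),
\]
where $t_{\rm end}$ is the end of that phase. The exponential factor increases with $t$, whereas $a(V_*(t))$ increases on $R$ and decreases on $F$. Chebyshev's integral inequality for the measure $\lambda(V_*)\,dt$ gives the outer inequalities in
\[
m_R>\frac{\langle\alpha\rangle_R}{\langle\alpha\rangle_R+\langle\beta\rangle_R}
\ \ge\ \frac{\langle\alpha\rangle_F}{\langle\alpha\rangle_F+\langle\beta\rangle_F}>m_F .
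\]
The middle one holds because $\alpha$ and $-\beta$ are increasing. Hence
\[
n(t_+)-n(t_-)=\frac{(1-q_R)(1-q_F)}{1-q_Rq_F}\,(m_R-m_F)>0 .
\]
For an inward gate the opposite inequality holds. It follows that every ionic current in \eqref{eq:V}, the leak included, is strictly larger at $t_+$ than at $t_-$. Their sum cannot equal $-C\dot V_*$, which vanishes at both times. Thus (ii) fails. \qed

\section{Competitive currents can synthesize every asymmetric waveform}
\label{sec:synthesis}

Fix a waveform $V_*$ and equip $C^\infty(\TT)$ with the $C^4$ norm. Let $\KK\subset C^\infty(\TT)$ be the convex cone of finite nonnegative combinations of the currents
\[
n^p(V_*-E_-)\quad(n\text{ an outward response}),\qquad n^p(V_*-E_+)\quad(n\text{ an inward response}),
\]
with $p\ge1$ an integer. We show that $-C\dot V_*$ is an interior point of $\KK$ when (iii) holds.

\subsection*{A gate can be retuned}

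\begin{lemma}\label{lem:shape}
The response $n$ of an outward gate has exactly two critical points, a maximum in $F$ and a minimum in $R$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:gate} gives
\begin{equation}\label{eq:ndd}
\ddot n+\lambda(V_*)\dot n=c\,\dot V_*,
\end{equation}
with $c>0$ as in \eqref{eq:coef}. Thus $\dot n\exp\int\lambda(V_*)\,dt$ increases strictly on the closure of $R$ and decreases strictly on the closure of $F$. Each of these closed arcs contains at most one zero of $\dot n$. Since $\dot n$ has at least two zeros on $\TT$, there is one in each open arc, and the direction of the sign change is as stated.
\end{proof}

The proof remains valid if $c\geq0$ has finitely many zeros on $\TT$.

\begin{lemma}\label{lem:retune}
Let $n_0$ be the response of an outward gate. Every $n\in C^\infty(\TT)$ close enough to $n_0$ in $C^4$ is the response of an outward gate. As $n\to n_0$, its rates converge to those of $n_0$ in $C^1$ on the range of $V_*$. In particular, $\KK$ has nonempty interior.
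\end{lemma}

\begin{proof}
Let $t\mapsto\bar t$ be the involution of $\TT$ that exchanges $R$ and $F$ and preserves $V_*$. It is smooth by the Morse lemma, and its fixed points are $t_\pm$.

If $n_0(t)=n_0(\bar t)$, then \eqref{eq:gate} gives $\dot n_0(t)=\dot n_0(\bar t)$. By Lemma \ref{lem:shape}, this forces $t=\bar t$. So $n_0(t)-n_0(\bar t)$ vanishes only at $t_\pm$, where its derivative is $2\dot n_0(t_\pm)\neq0$. The same holds for nearby $n$, and we may define
\[
\lambda(t)=-\frac{\dot n(t)-\dot n(\bar t)}{n(t)-n(\bar t)},\qquad
\alpha(t)=\dot n(t)+\lambda(t)n(t),\qquad \beta=\lambda-\alpha .
\]
These functions are smooth, invariant under the involution, and satisfy $\dot n=\alpha(1-n)-\beta n$. They depend continuously in $C^2$ on $n\in C^4$, and for $n=n_0$ they are the original rates evaluated along $V_*$.

A smooth even function of $s$ is a smooth function of $s^2$ \cite{W43}. In Morse coordinates at $t_\pm$, this shows that $\alpha$ and $\beta$ are smooth functions of $V_*$. Their derivatives with respect to voltage are $\dot\alpha/\dot V_*$ and $\dot\beta/\dot V_*$. Since the numerators vanish at the simple zeros of $\dot V_*$, these quotients depend continuously in $C^0$ on $\alpha,\beta\in C^2(\TT)$. The inequalities $\alpha,\beta>0$ and $\alpha'>0>\beta'$ therefore persist on the range of $V_*$. We extend the rates to $[E_-,E_+]$ so as to keep them.
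\end{proof}

\subsection*{Gates with a constant time constant}

For a smooth function $a$ on the range of $V_*$ and a constant $\Lambda>0$, let $z=z[a,\Lambda]$ be the periodic solution of
\[
\dot z=\Lambda\,(a(V_*)-z).
\]
If $a>0$ and $a'>0$, then $z$ is a positive multiple of an outward response. Indeed, extend $a$ to $[E_-,E_+]$, scale it to be less than one, and take $\alpha=\Lambda a$, $\beta=\Lambda(1-a)$. Integrating \eqref{eq:ndd} and changing variables gives
\begin{equation}\label{eq:M}
\dot z(t)=\int a'(W)M(W,t)\,dW,\qquad
M(W,t)=\Lambda\!\!\sum_{s<t,\ V_*(s)=W}\!\!\operatorname{sgn}\dot V_*(s)\,e^{-\Lambda(t-s)} .
\end{equation}
The series alternates, and so has the sign of its most recent term. For $W$ in the interior of the range of $V_*$, we thus have $M(W,t)>0$ if $W<V_*(t)$ and $M(W,t)<0$ if $W>V_*(t)$.

\subsection*{No linear functional separates the spike from the cone}

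\begin{lemma}\label{lem:dual}
Assume (iii). If $\phi\neq0$ is a continuous linear functional on $C^\infty(\TT)$, for the $C^4$ norm, and $\phi\ge0$ on $\KK$, then $\phi(-\dot V_*)>0$.
\end{lemma}

\begin{proof}
Put $\Phi(f)=\phi\big((V_*-E_-)f\big)$. For every smooth, nonnegative, nondecreasing $a$,
\begin{equation}\label{eq:test}
\Phi\big(z[a,\Lambda]^p\big)\ge0\qquad(\Lambda>0,\ p=1,2,\dots).
\end{equation}
To see this, add a small positive multiple of $V-E_-$ to $a$ and let it tend to zero.

\medskip\noindent\emph{Step 1: $\phi$ is a nonnegative measure on $F$ and a nonpositive measure on $R$.}
Fix $\tau_0\in F$. By \eqref{eq:M}, there are positive functions $a_1,a_2$ with positive derivatives such that $z_i=z[a_i,1]$ satisfy $\dot z_1(\tau_0)>0>\dot z_2(\tau_0)$. For $\tau$ near $\tau_0$, the positive combination
\[
z_\tau=-\dot z_2(\tau)\,z_1+\dot z_1(\tau)\,z_2
\]
has a critical point at $\tau$. By Lemma \ref{lem:shape} and \eqref{eq:ndd}, this is its unique maximum, and it is nondegenerate. Write $z_\tau(t)/z_\tau(\tau)=e^{-S(t,\tau)}$. For a smooth $\psi\ge0$ supported near $\tau_0$, let
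\[
f_p(t)=\sqrt{\frac p{2\pi}}\int\psi(\tau)\sqrt{S_{tt}(\tau,\tau)}\;e^{-pS(t,\tau)}\,d\tau .
\]
Then $\Phi(f_p)\ge0$ by \eqref{eq:test}.

Near the diagonal, $S=y^2/2$ for a smooth function $y(t,\tau)$ with $\partial_\tau y>0$. Taking $y$ as the integration variable, we obtain
\[
f_p(t)=\sqrt{\frac p{2\pi}}\int B(t,y)\,e^{-py^2/2}\,dy
\]
up to an error that is exponentially small in $C^4$. Here $B$ is smooth and compactly supported, and $B(t,0)=\psi(t)$. Hence $f_p\to\psi$ in $C^4$, and $\Phi(\psi)\ge0$. A partition of unity gives the claim on $F$, and reflection gives it on $R$.

\medskip\noindent\emph{Step 2: the measure has a finite first moment at the peak.}
Take $t_+=0$. Let $\mu$ be the measure that represents $\Phi$ on $R\cup F$. Near $0$ it has the sign of $t$. Let $0\le\chi\le1$ be a smooth cutoff with small support, equal to one near $0$. Given a smooth, nonincreasing, compactly supported $H:[0,\infty)\to[0,1]$ with $H(0)=1$, set
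\[
a_\sigma(V)=H\!\left(\frac{2\,(V_*(0)-V)}{|\ddot V_*(0)|\,\sigma^2}\right).
\]
As $\sigma\to0$, the function $a_\sigma(V_*(t))$ is supported in $|t|=O(\sigma)$, and $a_\sigma(V_*(\sigma s))\to H(s^2)$ locally with all derivatives.

First take $H=1$ near $0$, and let $z=z[a_\sigma,1]$. Then $z=O(\sigma)$ uniformly, and $z\to0$ in $C^4$ away from $0$. Let $y(t)=1-(1-z(0))e^{-t}$. The difference
\[
y(t)-z(t)=\int_0^te^{s-t}\big(1-a_\sigma(V_*(s))\big)\,ds
\]
vanishes near $0$, and $t\,(y-z)\geq0$. By \eqref{eq:test},
\[
\int\chi\,(y-z)\,d\mu=\Phi(\chi y)-\Phi(z)+\Phi\big((1-\chi)z\big)\le\Phi(\chi y)+o(1).
\]
Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\int\chi\,(1-e^{-t})\,d\mu\le\Phi\big(\chi\,(1-e^{-t})\big).
\end{equation}
In particular, $\int\chi\,|t|\,d|\mu|<\infty$. The functional $f\mapsto\Phi(\chi f)-\int\chi\,(f-f(0))\,d\mu$ is therefore a distribution of order at most four supported at $0$, so that
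\begin{equation}\label{eq:structure}
\Phi(\chi f)=\int\chi\,(f-f(0))\,d\mu+\sum_{j=0}^4 d_j\,f^{(j)}(0)
\end{equation}
for some constants $d_j$.

\medskip\noindent\emph{Step 3: $d_2=d_3=d_4=0$ and $d_1\ge0$.}
Now let $H$ be arbitrary, and let $z=z[a_\sigma,1/\sigma]$. Then
\[
z(\sigma s)\to Z(s)=\int_{-\infty}^se^{r-s}H(r^2)\,dr
\]
locally with all derivatives. For fixed $p$, the function $z^p$ has Lipschitz constant $O(1/\sigma)$, and tends to zero in $C^4$ away from $0$. Suppose that the largest index $j$ with $d_j\ne0$ satisfies $j\geq2$. By \eqref{eq:test} and \eqref{eq:structure},
\[
0\le\sigma^j\,\Phi(z^p)\to d_j\,(Z^p)^{(j)}(0).
\]
This is impossible, because $(Z^p)^{(j)}(0)$ takes both signs as $H$ and $p$ vary. Indeed, $Z'=H(s^2)-Z$, and both $Z(0)$ and $Z'(0)$ lie in $(0,1)$. Thus $(Z^p)^{(j)}(0)>0$ for large $p$. If $H=1$ near $0$, then $Z''(0)=Z^{(4)}(0)=-Z'(0)<0$. If $H(r)=1-r$ near $0$, then $Z'''(0)=Z'(0)-2<0$. Hence $d_2=d_3=d_4=0$, and \eqref{eq:fatou} becomes $d_1\ge0$.

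\medskip\noindent\emph{Step 4: conclusion.}
Apply \eqref{eq:structure} to $f=-\dot V_*/(V_*-E_-)$. This function is positive on $F$ and negative on $R$, with $f(0)=0$ and $f'(0)>0$. Both remaining terms in \eqref{eq:structure} are nonnegative. The trough is treated by reflection, and the rest of the circle by Step 1. So $\phi(-\dot V_*)\ge0$. Equality forces $\mu$ and the first-order coefficients at both extrema to vanish, which leaves
\[
\phi(f)=e_+f(t_+)+e_-f(t_-)
\]
for two constants $e_\pm$. It remains to show that they vanish.

By (iii), a smooth approximation of the indicator of $\{V>W\}$ gives a function $a$ with $0<a<1$, $a'>0$ and $\langle a\rangle_R<\langle a\rangle_F$. In particular, $\langle a\rangle_R<\langle a\rangle_\TT$. Let $z=z[a,\Lambda]$. As $\Lambda\to\infty$, we have $z\to a(V_*)$, so $z(t_+)>z(t_-)$. As $\Lambda\to0$, we have $z\to\langle a\rangle_\TT$ uniformly, so
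\[
z(t_+)-z(t_-)=\Lambda\,|R|\,\big(\langle a\rangle_R-\langle a\rangle_\TT+o(1)\big)<0 .
\]
Testing $\phi$ on $z^p(V_*-E_-)$ for these two gates and letting $p\to\infty$ gives $e_+,e_-\ge0$. Testing it on the negative currents $(1-z)^p(V_*-E_+)$ gives $e_+,e_-\le0$. Thus equality forces $\phi=0$.
\end{proof}

\begin{proposition}\label{prop:exist}
If (iii) holds, then $V_*$ is the voltage of a periodic solution of a fully competitive membrane whose first current is outward and has exponent one.
\end{proposition}

\begin{proof}
The convex cone $\KK$ has nonempty interior. If $-C\dot V_*$ were not in this interior, the Hahn--Banach theorem would give a continuous functional $\phi\ne0$ with $\phi\ge0$ on $\KK$ and $\phi(-\dot V_*)\le0$. This contradicts Lemma \ref{lem:dual}. Hence, for any outward response $n_1$ and all small $g_L,g_1>0$,
\[
-C\dot V_*-g_L(V_*-E_L)-g_1n_1(V_*-E_-)\in\KK .
\]
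By the definition of $\KK$, this is equation \eqref{eq:V} with finitely many currents.
\end{proof}

\section{Small competitive currents stabilize the spike}
\label{sec:stab}

The orbit of Proposition \ref{prop:exist} may be unstable. We stabilize it by a feedback that leaves it unchanged, in the spirit of the control of periodic orbits in \cite{P92}. The feedback is first designed in impulsive form, and then realized by competitive currents.

Keep $t_+=0$. With the coefficients \eqref{eq:coef} evaluated along the orbit, the variational equation for $u=(v,\xi_1,\dots,\xi_N)$ is
\begin{equation}\label{eq:var}
C\dot v=-Gv-\sum_jb_j\xi_j,\qquad \dot\xi_j=c_jv-\lambda_j\xi_j .
\end{equation}
It has the periodic solution $u_*=(\dot V_*,\dot n_1,\dots,\dot n_N)$, which never vanishes. Away from $t_\pm$, we write $\theta(t)=v(t)/\dot V_*(t)$ for the local phase shift.

\subsection*{An impulsive feedback}

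Choose a finite set of \emph{grid times} in $R\cup F$, with gaps at most $h$, and extend it periodically to $\RR$. By adding one time just after the trough and one just after the peak, we arrange the following. The first grid time of $R$ has a lower voltage than all grid times of $F$, and the first grid time of $F$ has a higher voltage than all grid times of $R$.

For a grid time $\tau$, let $r(\tau)$ be the first grid time of the phase immediately preceding that of $\tau$. For small $\eta>0$, we supplement \eqref{eq:var} with the jumps
\begin{equation}\label{eq:jump}
v(\tau^+)-v(\tau^-)=\dot V_*(\tau)\,\big[\theta(r(\tau)+\eta)-\theta(\tau-\eta)\big],
\end{equation}
while the $\xi_j$ remain continuous. The function $u_*$ is still a solution.

\begin{lemma}\label{lem:impulse}
If $h$ is small enough, and then $\eta$ is small enough, every solution of \eqref{eq:var}--\eqref{eq:jump} on $(-\infty,0]$ with at most linear growth is a multiple of $u_*$.
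\end{lemma}

\begin{proof}
The evolution from one peak to the next is a linear map on the pairs $\big(u(0),\theta(r+\eta)\big)$, where $r$ is the first grid time of the preceding rise. This map fixes $(u_*(0),1)$. It extends continuously to $\eta=0$, where \eqref{eq:jump} becomes $\theta(\tau^+)=\theta(r(\tau)^+)$.

For $\eta=0$, the value $\theta(\tau^+)$ is therefore the same number $\theta_0$ at all grid times $\tau>0$. The voltage component of $u-\theta_0u_*$ vanishes just after each of them. Over the next gap, of length $h'\le h$, the vector of its gating components is multiplied by the matrix
\[
\mathrm{Id}-h'\operatorname{diag}\big(\lambda_j(V_*(\tau))\big)+O(h'^2).
\]
For small $h$, this matrix has norm at most $1-\lambda_0h'/2$, where $\lambda_0>0$ is a lower bound of the $\lambda_j$. Hence $u-\theta_0u_*\to0$. The period map thus has the simple eigenvalue $1$, and all its other eigenvalues lie strictly inside the unit circle.

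By continuity, the same holds for small $\eta>0$. A backward orbit of such a map with at most linear growth has no component in the stable subspace.
\end{proof}

Fix such a grid and such an $\eta$. We take $\eta$ so small that the times $s_1=\tau-\eta$ and $s_2=r(\tau)+\eta$ are not grid times, and lie in the same phases as $\tau$ and $r(\tau)$ respectively. We also require $V_*(\tau)$ to lie strictly between $V_*(s_1)$ and $V_*(s_2)$, which the choice of the grid allows. The right-hand side of \eqref{eq:jump} is then $-\int v\,d\nu_\tau$, where
\[
\nu_\tau=\sum_{i=1,2}\frac{|\dot V_*(\tau)|}{|\dot V_*(s_i)|}\,\delta_{s_i}
\]
is a positive measure. This is the sign of feedback that a competitive gate can supply.

\subsection*{Realization of the impulses by gates}

Consider an additional current, linearized along $V_*$. For a solution with at most linear growth in the past, the variation of its gate is an integral of the past values of $v$. The current therefore contributes to $\dot v$ a term of the form
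\[
-\gamma(t)v(t)-\int_{-\infty}^t\kappa(t,s)v(s)\,ds .
\]
For a competitive current, $\kappa\ge0$. We set $\kappa(t,s)=0$ for $s>t$.

\begin{lemma}\label{lem:channel}
For each grid time $\tau\in(-T,0)$, there is a sequence of outward or inward currents with the following properties. Along $V_*$, the currents tend to zero in $C^4$, and $\gamma_k\to0$ uniformly. Moreover,
\[
(1+|s|)\,\kappa_k(t,s)\,dt\,ds\ \longrightarrow\ (1+|s|)\,\delta_\tau(dt)\,\nu_\tau(ds)
\]
against bounded continuous functions on $[-T,0]\times(-\infty,0]$.
\end{lemma}

\begin{proof}
By reflection we may assume that $\tau\in F$. Put $W_i=V_*(s_i)$. Then $W_2<V_*(\tau)<W_1$, and $s_i$ is the last time before $\tau$ at which $V_*=W_i$.

Let $\rho_i$ be smooth probability densities supported within a distance $\omega$ of $W_i$. Take a positive function $a$ with
\[
a'(V)=m_1\rho_1(V)+m_2\rho_2(V)+\omega\,(V-V_*(\tau))^4,\qquad m_1=\frac{|\dot V_*(\tau)|\,e^{\Lambda\eta}}{\Lambda}.
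\]
Choose $m_2$ so that $z=z[a,\Lambda]$ satisfies $\dot z(\tau)=0$. By \eqref{eq:M}, this is possible for small $\omega$, and $m_2\to m_1|M(W_1,\tau)|/M(W_2,\tau)>0$ as $\omega\to0$.

The variation of $z$ induced by $v$ is
\[
\zeta(t)=\Lambda\int_{-\infty}^te^{-\Lambda(t-s)}a'(V_*(s))\,v(s)\,ds .
\]
As $\omega\to0$, the measure that represents $v\mapsto\zeta(\tau)$ tends to
\[
\sum_{i=1,2}m_i\sum_{s<\tau,\ V_*(s)=W_i}\frac{\Lambda e^{-\Lambda(\tau-s)}}{|\dot V_*(s)|}\,\delta_s .
\]
As $\Lambda\to\infty$, the term $s=s_i$ dominates both this inner sum and the series for $M(W_i,\tau)$. Hence $m_i\Lambda e^{-\Lambda(\tau-s_i)}\to|\dot V_*(\tau)|$ for $i=1,2$, and the measure tends to $\nu_\tau$. Because of the exponential factor, both limits also hold with the weight $1+|s|$.

Fix $\Lambda$ large and then $\omega$ small. By the remark following Lemma \ref{lem:shape}, $\tau$ is the unique maximum of $z$. The function $a'(V_*)\dot V_*$ vanishes at $\tau$ to order exactly four. By \eqref{eq:ndd}, we can write $z/z(\tau)=e^{-S}$, where $S$ vanishes to order exactly six at $\tau$ and is positive elsewhere.

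Consider the current $g\,(z/z(\tau))^p(V-E_-)$, in which $z(\tau)$ is a fixed constant. Its contribution to $\dot v$ is
\[
-\frac gC\,e^{-pS}\,v-B_p\,\zeta,\qquad B_p=\frac{g\,p}{C\,z(\tau)}\,e^{-(p-1)S}\,(V_*-E_-).
\]
Choose $g$ so that $\int_\TT B_p=1$. As $p\to\infty$, we have $B_p\,dt\to\delta_\tau$ and $g=O(p^{-5/6})$. Since $S\geq{\rm const}\,|t-\tau|^6$ and $S^{(j)}=O(|t-\tau|^{6-j})$, the $j$th derivative of $e^{-pS}$ is $O(p^{j/6})$ for $j\le4$. The current is therefore $O(p^{-1/6})$ in $C^4$.

Finally, with $g$ and $p$ fixed, add to $a$ a small positive multiple of $V-E_-$. This makes $a'>0$, so that a multiple of $z$ is an outward response, and it changes the current and its linearization arbitrarily little. The required sequence is obtained by choosing $\Lambda$, $\omega$, $p$ and this last perturbation, in that order.
\end{proof}

\subsection*{End of the proof of Theorem \ref{thm:main}}

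Assume (iii). To the membrane of Proposition \ref{prop:exist}, add the $k$th current of Lemma \ref{lem:channel} for each grid time in $(-T,0)$. Let $I_k$ be the sum of these currents along $V_*$. Since $I_k\to0$ in $C^4$, Lemma \ref{lem:retune} allows us, for large $k$, to retune the first gate so that its response becomes
\[
n_1-\frac{I_k}{g_1(V_*-E_-)} .
\]
The new membrane is fully competitive, and $V_*$ is still exactly the voltage of a periodic solution. Its coefficients $G$, and $b_j,c_j,\lambda_j$ for $j\le N$, converge uniformly to those of \eqref{eq:var}. We claim that its cycle is stable for large $k$.

Suppose that this fails for infinitely many $k$. Let $U_{*k}$ be the time derivative of the periodic solution. The monodromy modulo $U_{*k}$ has an eigenvalue of modulus at least one. So the variational equation has a complex solution $U_k$, not a multiple of $U_{*k}$, such that
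\begin{equation}\label{eq:floquet}
U_k(t-T)=q_kU_k(t)+d_kU_{*k}(t),\qquad|q_k|\le1 .
\end{equation}
This solution grows at most linearly in the past. Its components along the added gates are therefore determined by its voltage component.

Let $u_k$ and $u_{*k}$ be the components of $U_k$ and $U_{*k}$ along the voltage and the $N$ original gates. Then $u_{*k}\to u_*$ uniformly. After subtracting a multiple of $U_{*k}$, we may assume that $u_k(0)\perp u_{*k}(0)$. If $u_k$ vanished on $[-T,0]$, then \eqref{eq:floquet} would give $d_k=0$, then $u_k=0$ on $(-\infty,0]$, and finally $U_k=0$. We can thus normalize so that
\[
\max_{[-T,0]}|u_k|=1 .
\]
By \eqref{eq:floquet} at $t=0$, the $d_k$ are bounded. Hence $|u_k(t)|\le{\rm const}\,(1+|t|)$ for $t\le0$, uniformly in $k$.

By Lemma \ref{lem:channel}, the terms contributed to $\dot v_k$ by the added currents are bounded in $L^1[-T,0]$, and tend to zero in $L^1$ away from the grid times. Along a subsequence, $q_k$ and $d_k$ converge, and $u_k$ converges uniformly on the compact subsets of $[-T,0]$ that avoid the grid. By \eqref{eq:floquet}, this convergence extends to $(-\infty,0]$.

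The limit $u$ satisfies \eqref{eq:var} between grid times. Since the measures $\nu_\tau$ are supported away from the grid, Lemma \ref{lem:channel} shows that $u$ also satisfies \eqref{eq:jump}. Both statements hold first on $[-T,0]$, and then on $(-\infty,0]$ by the limit of \eqref{eq:floquet}. Lemma \ref{lem:impulse} and the relation $u(0)\perp u_*(0)$ give $u=0$. By the equation and Lemma \ref{lem:channel}, it follows that $\dot u_k\to0$ in $L^1[-T,0]$. Since $u_k(0)\to0$, this contradicts the normalization. Thus (iii) implies (i). \qed

\section{Two potassium currents suffice for a stable oscillation}
\label{sec:two}

The proof of Theorem \ref{thm:main} uses large exponents and tailored rate functions. Neither is needed for the existence of a stable cycle.

\begin{theorem}\label{thm:two}
For every integer $p\ge2$, there is a fully competitive membrane with exactly two gated currents, both outward and of exponent $p$, that has a stable limit cycle. Its four rates are exponentials of affine functions of $V$, so both steady-state curves are Boltzmann functions.
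\end{theorem}

\begin{proof}
\emph{Step 1: a perturbed harmonic oscillator.} Consider
\begin{equation}\label{eq:limit}
\dot V=-y-\varepsilon(\ell V+w^p),\qquad \dot y=V,\qquad \dot w=1-\beta(V)w,\qquad \beta(V)=b\,e^{-b(V+1)} .
\end{equation}
For $\varepsilon=0$ there is a family of periodic solutions
\[
V=-A\cos t,\qquad y=-A\sin t,\qquad w_A(t)=\int_{-\infty}^t\exp\Big(-\int_s^t\beta(-A\cos r)\,dr\Big)ds .
\]
They satisfy $0<w_A\le2\pi/(1-q(A))$, where $q(A)=\exp\big(-\int_0^{2\pi}\beta(-A\cos t)\,dt\big)<1$ decreases with $A>0$. Define
\[
\Gamma(A)=\frac1{\pi A}\int_0^{2\pi}w_A(t)^p\cos t\,dt .
\]
For fixed $b$, the bound on $w_A$ gives $\Gamma(A)\to0$ as $A\to\infty$.

Now take $A=1$ and let $b\to\infty$. The function $\beta(-\cos t)$ tends to zero uniformly away from $2\pi\mathbb Z$, while its integral over any neighborhood of $0$ tends to infinity. Hence $w_1(t)\to t$ boundedly on $(0,2\pi)$, and
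\[
\pi\,\Gamma(1)\to\int_0^{2\pi}t^p\cos t\,dt=p\int_0^\pi\big((t+\pi)^{p-1}-t^{p-1}\big)\sin t\,dt>0 .
\]
This is the only place where $p>1$ is used. Fix $b$ such that $\Gamma(1)>0$. By Sard's theorem, we can fix a regular value $\ell\in(0,\Gamma(1))$ of $\Gamma$. The largest solution $A_0$ of $\Gamma(A)=\ell$ then satisfies $\Gamma'(A_0)<0$.

On the section $\{y=0,\ V<0\}$, use the coordinates $A=-V$ and $x=w-w_A(0)$. Since $\frac{d}{dt}(V^2+y^2)=-2\varepsilon V(\ell V+w^p)$, the return map near $(A_0,0)$ has the form
\[
(A,x)\mapsto\big(A+\varepsilon P(A,x,\varepsilon),\ q(A)\,x+\varepsilon Q(A,x,\varepsilon)\big),
\]
with $P,Q$ smooth and $P(A,0,0)=\pi A(\Gamma(A)-\ell)$. The implicit function theorem gives a fixed point $(A_0,0)+O(\varepsilon)$, with multipliers
\[
1+\varepsilon\pi A_0\Gamma'(A_0)+O(\varepsilon^2)\qquad\text{and}\qquad q(A_0)+O(\varepsilon).
\]
Thus \eqref{eq:limit} has a stable limit cycle for some small $\varepsilon>0$, which we now fix.

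\medskip\noindent\emph{Step 2: system \eqref{eq:limit} is a limit of membranes.} For small $\sigma>0$, take
\begin{gather*}
C=1,\qquad E_-=-\sigma^{-3},\qquad g_L=\varepsilon\ell,\qquad E_L=\frac1{2p\sigma^2g_L},\qquad E_+=2E_L,\\
g_1=\frac{2^{p-1}\sigma}{p},\qquad \alpha_1=\sigma e^{\sigma V},\qquad\beta_1=\sigma e^{-\sigma V},\\
g_2=\varepsilon\sigma^{3-p},\qquad \alpha_2=\sigma e^{\sigma V},\qquad \beta_2=\beta .
\end{gather*}
With $E_1=E_2=E_-$ and $p_1=p_2=p$, this is a fully competitive membrane. In the variables defined by $n_1=\frac12+\sigma^2y$ and $n_2=\sigma w$, it reads
\begin{align*}
\dot V&=\frac1{2p\sigma^2}-\varepsilon\ell V-(1+\sigma^3V)\left(\frac{(1+2\sigma^2y)^p}{2p\sigma^2}+\varepsilon w^p\right),\\
\dot y&=\sigma^{-1}\sinh(\sigma V)-2\sigma y\cosh(\sigma V),\\
\dot w&=e^{\sigma V}(1-\sigma w)-\beta(V)w .
\end{align*}
As $\sigma\to0$, this vector field converges to \eqref{eq:limit} in $C^1$ on compact sets. The stable cycle persists and, for small $\sigma$, lies inside the box.
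\end{proof}

The first current acts as an inductance and forms a weakly damped resonator with the capacitance. The second gate is closed at each trough and then opens at a nearly constant speed. Its exponent delays the current by more than a quarter of a period, so that this current feeds the oscillation. The amplitude of the resulting cycle is small compared with the driving force $V-E_-$.

\section{Absence of oscillations in three simplified settings}
\label{sec:rest}

\begin{theorem}\label{thm:rest}
Every solution in the box of a fully competitive membrane converges to the equilibrium in each of the following cases:
\begin{enumerate}
\item[(a)] $N=1$;
\item[(b)] $N$ is arbitrary and $p_j=1$ for all $j$;
\item[(c)] $C\le C_0$, where $C_0>0$ depends on the other data of the model.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that the dimension and the range of exponents in Theorem \ref{thm:two} are optimal. The proof uses the equivalent potentials of \cite{KAM92}. The Lyapunov function in (b) is of Krasovskii type, and that in (c) follows the mixed-potential method of Brayton and Moser \cite{BM64}.

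\begin{proof}
(a) The divergence is negative, so there is no periodic orbit. The only equilibrium is a sink, and the Poincar\'e--Bendixson theorem gives the claim.

For (b) and (c), let $\mathcal B$ be the set of states with $n_j\in a_j([E_-,E_+])$ for all $j$. It is compact and forward invariant, and it contains every $\omega$-limit set. It suffices to find a smooth function $L$ on $\mathcal B$ with $\dot L\le-{\rm const}\cdot\dot V^2$, the constant being positive. Indeed, a bounded complete solution with constant voltage is the equilibrium. By LaSalle's principle, all solutions in $\mathcal B$ then converge to it. Hence every $\omega$-limit set contains the equilibrium, and reduces to it by Lemma \ref{lem:local}.

On $\mathcal B$, put $V_j=a_j^{-1}(n_j)$. Then $\dot n_j=\lambda_j(V)\big(a_j(V)-a_j(V_j)\big)$. Since $a_j'$ has the sign of the driving force,
\begin{equation}\label{eq:sign}
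\dot n_j\int_{V_j}^V(W-E_j)\,\rho(W)\,dW\ge0\qquad\text{for every positive function }\rho .
\end{equation}
Let $I=-C\dot V$ be the total ionic current, regarded as a function of the state, and let $X=\sum_jb_j\dot n_j$. Then
\begin{equation}\label{eq:kinetic}
\frac d{dt}\frac{I^2}{2C}=-G\dot V^2-X\dot V .
\end{equation}

(b) Define
\[
S_j=g_j\int_{V_j}^V(W-E_j)\,\lambda_j(W)\,\big(a_j(W)-n_j\big)\,dW .
\]
The integrand vanishes at $W=V_j$. Since $p_j=1$, we obtain from \eqref{eq:sign}
\[
\dot S_j=b_j\dot n_j\dot V-g_j\dot n_j\int_{V_j}^V(W-E_j)\lambda_j(W)\,dW\le b_j\dot n_j\dot V .
\]
By \eqref{eq:kinetic}, the function $L=I^2/(2C)+\sum_jS_j$ satisfies $\dot L\le-g_L\dot V^2$.

(c) Define
\[
P=\sum_j\frac{g_j}2\left(\int_{a_j(E_L)}^{n_j}\big(a_j^{-1}(s)-E_j\big)^2p_js^{p_j-1}\,ds-n_j^{p_j}(V-E_j)^2\right)-\frac{g_L}2(V-E_L)^2 .
\]
Then $\dot P=C\dot V^2-\sum_jD_j$, where
\[
D_j=g_jp_jn_j^{p_j-1}\,\dot n_j\int_{V_j}^V(W-E_j)\,dW\ \ge\ \tfrac12\,|b_j\dot n_j|\,|V-V_j| .
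\]
The inequality follows from \eqref{eq:sign} and the fact that $V$ and $V_j$ lie on the same side of $E_j$. Since $|b_j\dot n_j|\le{\rm const}\,|V-V_j|$, there is $\delta>0$, independent of $C$, such that $\sum_jD_j\ge\delta X^2$. By \eqref{eq:kinetic}, the function $L=P+3I^2/(2g_L)$ satisfies
\[
\dot L\le-2C\dot V^2+\frac{3C}{g_L}\,|X|\,|\dot V|-\delta X^2\le-C\dot V^2
\]
whenever $C\le C_0=4\delta g_L^2/9$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection*{A form of excitability that no bifurcation of the resting state organizes}

The membranes of Theorems \ref{thm:main}(i) and \ref{thm:two} are bistable, since their cycle coexists with a stable resting state. A transient applied current switches between the two. It suffices to impose the corresponding voltage for long enough, because the gates forget their initial values.

Yet the equilibrium is stable for every constant current that holds it between the reversal potentials. In the planar classification of \cite{FDS12}, the absence of a loss of stability characterizes Type III, which is monostable. From dimension three on, it does not exclude sustained firing, even if the admittance is passive at all voltages and frequencies.

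\subsection*{Gating exponents can change the qualitative behavior}

Exponents are sometimes set to one on the grounds that they only serve to fit kinetic data, see for instance \cite{ADSFB26}. Theorems \ref{thm:two} and \ref{thm:rest}(b) show that, for fully competitive membranes, they decide whether oscillations are possible at all.

\subsection*{Limitations}

The results are existence theorems in the Hodgkin--Huxley formalism, and they do not assert that any real neuron fires in this way. By Theorem \ref{thm:rest}(c), the cycles disappear when the capacitance tends to zero with the currents fixed. They therefore do not contradict the role that \cite{FDS12,FDS18} assign to cooperative gates in the singular limit. We have not determined which waveforms are possible with exponents at most four, nor treated waveforms with several peaks per period.

\end{document}
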